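# SVM versus Least Squares SVM beyond Linear Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the equivalence between Least Squares SVM (LS-SVM) and the hard margin SVM under the Mahalanobis distance extends. Ye and Xiong proved it for linearly independent data, which forces the dimension $d$ to be at least the sample size $n$. Our main result drops this assumption. For i.i.d. samples from an arbitrary distribution, it bounds the discrepancy between the two classifiers through the number $q$ and the spread of the affine dependencies among the data. For log-concave features and arbitrary labels, the two normal vectors have correlation $1-O_P(\sqrt{q/n})$, so the equivalence holds asymptotically whenever $d\ge n-o(n)$. For Gaussian classes we find the exact rate, show that this range cannot be enlarged, and prove that the classifiers also agree on new points with probability tending to one. The multi-class bound does not depend on the number of classes.

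## 1 Introduction

The hard margin Support Vector Machine (SVM) [15] separates two classes by the widest possible slab and requires a quadratic program. LS-SVM [14] regresses the labels on the features and requires only a linear system. Ye and Xiong [19, Theorem 2.2] showed that, for linearly independent training points, unregularized LS-SVM has the same decision function as *Hard M-SVM*, the hard margin SVM under the Mahalanobis distance. The two methods also nearly agreed on the one dataset in their study with dependent points, a case their theorem does not cover.

Later work has concentrated on the Euclidean distance. For $d\ge n-1$, the LS-SVM direction is the maximal data piling direction [2], and Carmichael and Marron [5] characterized when SVM selects it. For isotropic sub-Gaussian features and no bias term, SVM equals the least squares interpolant once $d$ exceeds a multiple of $n\log n$ [7, 13]. The threshold for Gaussian features is $2n\log n$ [3]. There are extensions to mixtures [18], to several classes [17], and to kernels [10], and an approximate version for general losses [11]. All these results concern data whose labels can be fitted exactly. Without an exact fit, it is known that a soft margin SVM with balanced classes and a sufficiently small penalty reduces to the mean difference direction [5]. That result says nothing about large penalties or the hard margin.

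In this paper we compare LS-SVM with Hard M-SVM when an exact fit may be impossible. Let $\rho$ be the Mahalanobis correlation of their normal vectors, and let $q$ be the number of independent affine dependencies among the training points. We prove that for every distribution of features and labels,

$$\mathbb E\big[\nu\sigma^2(1-\rho)^2\big]\le 4\,\mathbb Eq .$$

Here $\sigma^2$ is the sample variance of the labels, and $\nu$ measures how many points a dependency must involve. We show that $\nu$ is of order $n$ for a wide class of features. For the soft margin we obtain a bound that does not involve $\nu$.

We then determine the asymptotics for two Gaussian classes with a common covariance matrix. In the simplest case,

$$1-\rho\sim \frac{\sqrt{q/n}}{\log^{3/2}(n/q)},$$

so the exponent in the general bound is optimal. For bounded class separation, $\rho\to1$ if and only if $q=o(n)$. When $q=o(n)$, the classifiers asymptotically agree on test points for all means and covariances. Finally, we extend the distribution-free bounds to one-against-rest classification.

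**Notation** $\|\cdot\|$ and $(\cdot,\cdot)$ are the Euclidean norm and inner product, $e$ is the all-ones vector, and $\circ$ is the entrywise product. For $f\in\mathbb R^n$, $\bar f$ is its mean and $f^\circ=f-\bar fe$. $P_V$ is the orthogonal projection onto $V$. We write $A\sim B$ if $A/B\to1$ in probability, and $Q$ is the upper tail of the standard normal law.

### 1.1 An overview of the classifiers

The training set is $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, with class sizes $n_1,n_2$. Let $X=[x_1,\dots,x_n]$ have centroid $c$ and covariance matrix $S=\frac1n(X-ce^T)(X-ce^T)^T$. Put $\sigma=\|y^\circ\|/\sqrt n=2\sqrt{n_1n_2}/n$, and define

$$V=\{X^Tw+be:\ w\in\mathbb R^d,\ b\in\mathbb R\},\qquad N=V^\perp=\Big\{a:\ \sum_ia_i=0,\ \sum_ia_ix_i=0\Big\}.$$

The number of dependencies and their spread are

$$q=\dim N=n-1-\operatorname{rank}S,\qquad \nu=\min_{0\ne a\in N}\frac{\|a\|_1^2}{\|a\|^2},\tag{1}$$

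with $\nu=n$ if $q=0$. For i.i.d. features with a density, $q=(n-1-d)_+$ almost surely.

As in [19], the Mahalanobis inner product is $(u,v)_S=u^TS^+v$. A decision function $x\mapsto(x,w)_S+b$ with $w\in\operatorname{range}S$ is determined by its vector $f\in V$ of values at the training points, and

$$\|w\|_S^2=\|f^\circ\|^2/n.\tag{2}$$

We can therefore describe each classifier by its vector of values.

LS-SVM without regularization has values $g=P_Vy$ and residual $r=y-g=P_Ny$. If $w^{LS}$ is its usual weight vector, its Mahalanobis normal is $Sw^{LS}$. Hard M-SVM has values

$$f^M=\arg\min\{\|f^\circ\|^2:\ f\in V,\ y_if_i\ge1\text{ for all }i\}.\tag{3}$$

*Soft M-SVM* minimizes $\|f^\circ\|^2+C\sum_i(1-y_if_i)_+$ over $V$. We denote its values by $f^C$ and its normal by $w^C$.

The Mahalanobis correlation between the normals of Hard M-SVM and LS-SVM is

$$\rho=\frac{((f^M)^\circ,g^\circ)}{\|(f^M)^\circ\|\,\|g^\circ\|}.\tag{4}$$

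We set $\rho=0$ if a class is empty or the data are not separable. Thus our bounds count non-separability as a failure.

## 2 SVM versus LS-SVM for two classes

The main result of this section is Theorem 2.1. It rests on two lemmas. The first bounds the distance between the classifiers by the residual $r$, and the second bounds $r$ by $q$.

Put $\omega_i=1-y_i\bar y$, so that $\sigma^2/2\le\omega_i\le2$. For $f\in\mathbb R^n$, let $z=y\circ f-e$ be its vector of excess margins, and let $z^M$ be that of $f^M$. Since $(y^\circ,f-y)=(\omega,z)$, we have

$$\|f^\circ\|^2=n\sigma^2+2(\omega,z)+\|(f-y)^\circ\|^2,\qquad \|(f-y)^\circ\|^2=\|z\|^2-\frac{(y,z)^2}{n}.\tag{5}$$

**Lemma 2.1** *For any training set, let $\delta=\|r\|/\sqrt\nu$.*

*(a) We have $\sigma(1-\rho)\le2\delta$.*

*(b) If $\sigma>0$ and $\delta\le1/2$, the data are separable and*

$$\|z^M\|_1\le16n\delta/\sigma^2,\qquad \|f^M-g\|^2\le\|z^M\|^2\le144n\delta/\sigma^4.\tag{6}$$

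*(c) If $C\ge4$, then $\|w^C-Sw^{LS}\|_S^2\le C\|r\|/\sqrt n$.*

**Proof** Whenever $\sigma>0$ and the data are separable,

$$((f^M)^\circ,g^\circ)=(f^M,y^\circ)=n\sigma^2+(\omega,z^M)\ge n\sigma^2.$$

Hence $\rho\ge0$ always, and (a) is immediate if $\sigma=0$ or $\delta\ge1$.

Suppose that $\sigma>0$ and $\delta<1$. By duality, and because $(a,y)=(a,r)$ for $a\in N$,

$$\min_{f\in V}\|f-y\|_\infty=\max\{(a,r):\ a\in N,\ \|a\|_1\le1\}\le\delta.$$

If $f$ attains this minimum, then $f/(1-\delta)$ is feasible in (3). Therefore $\|(f^M)^\circ\|\le\sqrt n(\sigma+\delta)/(1-\delta)$. Also $\|g^\circ\|\le\sqrt n\sigma$. It follows that $\rho\ge\sigma(1-\delta)/(\sigma+\delta)$, which gives (a).

For $\delta\le1/2$, the same norm bound and (5) give

$$2(\omega,z^M)+\|(f^M-y)^\circ\|^2\le n\Big[\Big(\frac{\sigma+\delta}{1-\delta}\Big)^2-\sigma^2\Big]\le16n\delta.$$

This bounds $\|z^M\|_1$. The bound on $\|z^M\|^2$ follows from $\|z^M\|^2\le16n\delta+\|z^M\|_1^2/n$. Finally, $\|z^M\|^2=\|f^M-y\|^2=\|f^M-g\|^2+\|r\|^2$. This proves (b).

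If $C\ge4$, then $2\omega_iz_i+C(-z_i)_+\ge0$ for every real $z_i$. By (5), the soft margin objective at $f^C$ is at least

$$n\sigma^2+\|(f^C-y)^\circ\|^2\ge n\sigma^2+\|(f^C-g)^\circ\|^2.$$

At $g$ it is at most $n\sigma^2+C\|r\|_1\le n\sigma^2+C\sqrt n\|r\|$. Now (c) follows from (2). □

For a fixed dataset, a single dependency can make $\|r\|^2$ of order $n$. The next lemma shows that under independent sampling each dependency costs at most one unit on average, however the labels depend on the features. It has a one-dimensional antecedent in the fact that a self-normalized sum has second moment at least one [8]. It is also similar in spirit to the extremal property of symmetric distributions in [16].

**Lemma 2.2** *Let $(x_i,\tau_i)$ be i.i.d. pairs in $\mathbb R^d\times\mathbb R$, with $\tau_i$ bounded. Then $\mathbb E\|P_N\tau\|^2\le\mathbb E\sum_i\tau_i^2(P_N)_{ii}$. In particular, for labels in $\{-1,1\}$,*

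$$\mathbb E\|r\|^2\le\mathbb Eq.\tag{7}$$

**Proof** Off the diagonal, $P_N$ equals $-P_V$. By symmetry it suffices to prove $\mathbb E[\tau_1\tau_2(P_V)_{12}]\ge0$.

Let $\tilde X$ have columns $\tilde x_i=(1,x_i^T)^T$. For $\eta>0$ put

$$P^\eta=\tilde X^T(\eta I+\tilde X\tilde X^T)^{-1}\tilde X.$$

Its entries lie in $[-1,1]$, and $P^\eta\to P_V$ as $\eta\to0$.

Condition on $x_3,\dots,x_n$. Let $A=\eta I+\sum_{i\ge3}\tilde x_i\tilde x_i^T$, $u_i=A^{-1/2}\tilde x_i$, and $U=[u_1,u_2]$. The leading $2\times2$ block of $P^\eta$ is

$$U^T(I+UU^T)^{-1}U=I-(I+U^TU)^{-1}.$$

With $\alpha_i=(1+\|u_i\|^2)^{-1/2}$ and $v_i=\alpha_iu_i$, this gives

$$P^\eta_{12}=\frac{(u_1,u_2)}{(1+\|u_1\|^2)(1+\|u_2\|^2)-(u_1,u_2)^2}=\sum_{j\ge0}\alpha_1\alpha_2(v_1,v_2)^{2j+1}.$$

All terms have the same sign, so their absolute values sum to at most one, and we may integrate term by term. The triples $(\tau_i,\alpha_i,v_i)$, $i=1,2$, are conditionally i.i.d. Hence

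$$\mathbb E[\tau_1\tau_2P^\eta_{12}\mid x_3,\dots,x_n]=\sum_{j\ge0}\Big\|\mathbb E\big[\tau_1\alpha_1v_1^{\otimes(2j+1)}\mid x_3,\dots,x_n\big]\Big\|^2\ge0.$$

Take expectations and let $\eta\to0$. □

We can now state the main result. Linearly independent data have $q=0$ and hence $r=0$, so part (a) contains Theorem 2.2 of [19]. That part is elementary and is close to the data piling criterion of [5]. The new content is in parts (b) and (c).

**Theorem 2.1** *(a) If both classes are present, LS-SVM and Hard M-SVM have the same decision function if and only if $r=0$.*

*(b) For an i.i.d. sample from any distribution on $\mathbb R^d\times\{-1,1\}$,*

$$\mathbb E\big[\nu\sigma^2(1-\rho)^2\big]\le4\,\mathbb Eq.\tag{8}$$

*(c) For any such sample and any $C\ge4$,*

$$\mathbb E\|w^C-Sw^{LS}\|_S^4\le C^2\,\mathbb Eq/n.\tag{9}$$

**Proof** If $r=0$, then $g=y$ is feasible in (3). It is the unique minimizer by (5), because every $\omega_i$ is positive. Conversely, if $g$ is feasible, then $n\le(y,g)=n-\|r\|^2$. This proves (a). For (b) and (c), square parts (a) and (c) of Lemma 2.1 and apply (7). □

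To use (8) we need a lower bound on $\nu$. From now on, the dimension and the distribution may depend on $n$. Call the features *regular* if there are constants $a_0,\psi>0$ and affine maps $T:\mathbb R^d\to\mathbb R^p$, with $p\ge a_0n$, such that the vectors $u_i=Tx_i$ are centered and

$$\sup_{\|v\|=1}\mathbb E\,e^{|(u_1,v)|/\psi}\le2,\qquad \lambda_n:=\mathbb P\Big(\max_{i\le n}\Big|\frac{\|u_i\|^2}{p}-1\Big|\ge\frac14\Big)\to0.$$

For $d\ge a_0n$, this includes every log-concave density, and independent standardized coordinates with uniformly subexponential tails [1, Lemmas 3.4 and 3.5]. The condition concerns only one affine image of the data. The remaining features and the labels are unrestricted, and may depend on $Tx$ in any way.

**Theorem 2.2** *For an i.i.d. sample with regular features, there is $\kappa=\kappa(a_0,\psi)>0$ such that $\mathbb P(\nu\ge\kappa n)\to1$. Suppose also that both class probabilities stay bounded away from zero and that $\mathbb Eq=o(n)$. Then the data are separable with probability tending to one, and*

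$$1-\rho=O_P\big(\sqrt{\mathbb Eq/n}\big),\qquad \frac1n\|f^M-g\|^2=O_P\big(\sqrt{\mathbb Eq/n}\big).\tag{10}$$

**Proof** Let $U=[u_1,\dots,u_n]/\sqrt p$ and $1\le l\le\min(n,p)$. Theorem 3.3 of [1] gives absolute constants $K_0,K_1>0$ with the following property. Outside an event of probability $K_0e^{-K_1\sqrt l}+2\lambda_n$, every unit vector $a$ with at most $l$ nonzero entries satisfies

$$\big|\|Ua\|^2-1\big|\le K_0(\psi+2)^2\sqrt{\frac lp}\Big(1+\log\frac{n}{l\sqrt{l/p}}\Big)+\frac14.$$

For $l=\lceil8\kappa n\rceil$ with $\kappa$ small enough and $n$ large, the right side is at most $1/2$.

We now use the block decomposition from compressed sensing [4]. Let $a\in N$, so that $Ua=0$. Split $a$ into blocks $a^0,a^1,\dots$ of $l$ entries each, in decreasing order of magnitude. Then $\sum_{j\ge1}\|a^j\|\le\|a\|_1/\sqrt l$. The identity $Ua^0=-\sum_{j\ge1}Ua^j$ gives $\|a^0\|\le\sqrt3\sum_{j\ge1}\|a^j\|$. Thus $\|a\|\le(1+\sqrt3)\|a\|_1/\sqrt l$, and $\nu\ge l/8\ge\kappa n$.

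By (7) and Markov's inequality, $\delta=O_P(\sqrt{\mathbb Eq/n})$. Lemma 2.1 completes the proof. □

### 2.1 Exact asymptotics for Gaussian classes

We next show that both the exponent and the range in Theorem 2.2 are sharp. In the *Gaussian model*, $\mathbb P(y=1)=p_+\in(0,1)$ is fixed, and $x$ given $y$ is $\mathcal N(\mu_y,\Sigma)$ with $\Sigma$ nonsingular. We take $1\le d\le n-2$, so $q=n-1-d\ge1$, and put

$$\Delta=\tfrac12\|\Sigma^{-1/2}(\mu_1-\mu_{-1})\|,\qquad \varepsilon=\|r\|/\sqrt n,\qquad L=\log(1/\varepsilon^2).$$

The matrix $S$ is invertible almost surely, so both classifiers commute with invertible affine maps. We may therefore assume $x_i=\Delta y_iu+\xi_i$, where $\|u\|=1$ and the $\xi_i$ are standard Gaussian. We condition on the labels throughout. With probability tending to one, $\sigma$ and all the $\omega_i$ exceed a positive constant.

Let $H=\{e,y\}^\perp$, $m=Xy^\circ/\|y^\circ\|$, $Z=P_HX^T$, and $\theta=\|y^\circ\|/\|m\|$. Then

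$$X^T=ec^T+y^\circ m^T/\|y^\circ\|+Z.\tag{11}$$

Here $c$, $m$ and $Z$ are independent, and $m$ is $\mathcal N(\Delta\|y^\circ\|u,I)$. In an orthonormal basis of $H$, $Z$ is a standard Gaussian $(n-2)\times d$ matrix.

We use the following classical fact [12, Theorem 3.2.12]. If $G$ is a standard Gaussian $l\times j$ matrix with $l\ge j$, and $x\ne0$ is fixed, then $\|x\|^2/(x^T(G^TG)^{-1}x)$ has the $\chi^2_{l-j+1}$ law. Since $nS=mm^T+Z^TZ$, the Sherman–Morrison formula gives

$$\frac{\varepsilon^2}{\sigma^2}=\frac1{1+m^T(Z^TZ)^{-1}m}=\frac1{1+\|m\|^2/\chi_q^2}.\tag{12}$$

If $q=o(n)$, projection onto $u^\perp$ shows that the features are regular. In that case (6), (12) and Theorem 2.2 yield

$$\theta^2\sim\frac{\sigma^2}{1+\sigma^2\Delta^2},\qquad \varepsilon\sim\frac{\theta\chi_q}{\sqrt n},\qquad \|z^M\|_1+\|z^M\|^2=O_P(n\varepsilon).\tag{13}$$

The law of $V$ is invariant under orthogonal maps that fix $e$ and $y$. This has two consequences. First, since $(r,y^\circ)=\|r\|^2$,

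$$\frac r{\|r\|}=\frac\varepsilon\sigma\,\frac{y^\circ}{\|y^\circ\|}+\sqrt{1-\frac{\varepsilon^2}{\sigma^2}}\ \phi,\tag{14}$$

where $\phi$ is uniform on the unit sphere of $H$ and independent of $\varepsilon$. Second, given $r$, the space $N_0=N\cap r^\perp$ is a uniformly distributed $(q-1)$-dimensional subspace of $E^\perp$, where $E=\operatorname{span}(e,y,r)$.

The following lemma identifies Hard M-SVM to leading order. Its excess margins are obtained by thresholding the residuals of LS-SVM.

**Lemma 2.3** *In the Gaussian model, let $q=o(n)$ and let $\Delta^2q/n$ be bounded. Put $\omega_*=1-|\bar y|$ and $h=-y\circ r/\varepsilon$. Let $t>0$ solve $\sum_iQ(t\omega_i)=n\varepsilon t$, and let $s_i=(h_i/t-\omega_i)_+$. Then*

$$\|z^M-s\|=o_P(\|s\|),\qquad \|s\|^2\sim2n\varepsilon\omega_*/L^{3/2}.$$

**Proof** *Step 1: the size of $s$.* By (13), $\varepsilon\to0$ and $q=O_P(n\varepsilon)$. The equation for $t$ gives $t^2\omega_*^2\sim L$. Hence $t\to\infty$ and $t^2=O_P(\log n)$, so $t^3(\varepsilon+n^{-1/2})\to0$ in probability.

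Write $\phi$ as the normalized projection onto $H$ of a standard Gaussian vector. This projection subtracts the two class means, which are $O_P(n^{-1/2})$. Thus (14) gives, uniformly in $i$,

$$h_i=\big(1+O_P(\varepsilon^2+n^{-1/2})\big)\gamma_i+O_P(\varepsilon+n^{-1/2}),$$

where the $\gamma_i$ are i.i.d. standard normal and independent of $(y,\varepsilon)$. With probability tending to one, all $i$ therefore satisfy

$$(1-t^{-2})(\gamma_i-t\omega_i-t^{-2})_+\le ts_i\le(1+t^{-2})(\gamma_i-t\omega_i+t^{-2})_+.$$

As $a\to\infty$, $\mathbb E(\gamma_1-a)_+^j\sim j!\,Q(a)/a^j$. Shifting $a=t\omega_i$ by $t^{-2}$ changes this by a factor $1+o(1)$. Sum the first or second powers of either bound over $i$, with or without the weights $\omega_i$. Given $(y,\varepsilon)$, the ratio of the variance of such a sum to its squared mean is

$$O\Big(1\Big/\sum_iQ(t\omega_i)\Big)=O\big(1/(n\varepsilon t)\big)\to0.$$

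If $p_+=1/2$, all $\omega_i/\omega_*$ tend to one. Otherwise the smaller class contributes negligibly to the means, and $\omega_i=\omega_*$ on the larger class. Chebyshev's inequality now gives

$$\|s\|_1\sim\frac{n\varepsilon}{t\omega_*},\qquad(\omega,s)\sim\frac{n\varepsilon}t,\qquad\|s\|^2\sim\frac{2n\varepsilon}{t^3\omega_*^2}.\tag{15}$$

This proves the second claim. It also gives $(h,s)=t\big((\omega,s)+\|s\|^2\big)\sim n\varepsilon$. Since $\|s\|_1^2/\|s\|^2\sim n\varepsilon t/2$, we further have

$$\sqrt q\,\|s\|=o_P(\|s\|_1).\tag{16}$$

*Step 2: a feasible point near $s$.* Let $\lambda=n\varepsilon/(h,s)\sim1$ and $f^0=y+\lambda\,y\circ s$. Then $(r,f^0)=n\varepsilon^2-\lambda\varepsilon(h,s)=0$. Define

$$K=\{v\in E^\perp:\ |v_i|\le s_i\text{ for all }i\}.$$

We claim that, with probability tending to one, $f^0+v\perp N_0$ for some $v\in\eta K$ with $\eta=o_P(1)$. For $q=1$, take $v=0$.

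For $q\ge2$, represent $N_0$ as the range of $P_{E^\perp}\Gamma$, where $\Gamma$ is a standard Gaussian $n\times(q-1)$ matrix independent of $(y,r)$. We must solve

$$\Gamma^Tv=-\Gamma^TP_{E^\perp}f^0.$$

Since $y\in E$, the right side has norm $O_P(\sqrt q\|s\|)$. The convex set $\Gamma^TK$ contains the centered ball of radius

$$R=\min_{\|a\|=1}\max_{v\in K}(v,\Gamma a).$$

The set $K$ lies in the ball of radius $\|s\|$. For such a set, Gordon's min–max inequality [6] states that

$$\mathbb E_\Gamma R\ge w(K)-\sqrt{q-1}\,\|s\|,$$

where $w(K)=\mathbb E\max_{v\in K}(v,\xi)$ for a standard Gaussian vector $\xi$. Moreover, $R$ is $\|s\|$-Lipschitz in $\Gamma$, so $R=\mathbb E_\Gamma R+O_P(\|s\|)$.

To bound $w(K)$, sort the coordinates so that $s_{(1)}\ge s_{(2)}\ge\cdots$, and group them in consecutive blocks of four. Since $\dim E\le3$, the $j$-th full block supports a vector of $E^\perp$ with maximum norm $s_{(4j)}$. Every signed sum of these vectors lies in $K$. Hence

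$$w(K)\ge\sqrt{2/\pi}\sum_js_{(4j)}\ge\tfrac14\sqrt{2/\pi}\,\big(\|s\|_1-3\|s\|\big).$$

By (16), $R\ge\|s\|_1/6$ with probability tending to one. The claim follows with $\eta=O_P(\sqrt q\|s\|/\|s\|_1)$.

The vector $f'=f^0+v$ is orthogonal to $r$ and to $N_0$, so it lies in $V$. Its excess margins satisfy $|z_i'-s_i|\le(|\lambda-1|+\eta)s_i$. Thus $f'$ is feasible with probability tending to one, $z'$ vanishes wherever $s$ does, and $\|z'-s\|=o_P(\|s\|)$.

*Step 3: optimality.* Every $f\in V$ satisfies $(r,f)=0$, which means $(h,z)=n\varepsilon$. Put $b_i=(\omega_i-h_i/t)_+$, so that $\omega+s=h/t+b$. For $f\in V$, (5) becomes

$$\|f^\circ\|^2=n\sigma^2+\frac{2n\varepsilon}t-\|s\|^2+2(b,z)+\|z-s\|^2-\frac{(y,z)^2}n.$$

We have $(b,z')=0$ and $(b,z^M)\ge0$. Comparing $f^M$ with $f'$ gives

$$\|z^M-s\|^2\le\|z'-s\|^2+\|z^M\|_1^2/n.$$

By (13), the last term is $O_P(n\varepsilon^2)$. This is $o_P(\|s\|^2)$, because $\varepsilon L^{3/2}\to0$. □

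The lemma gives the exact rate at which the correlation approaches one. We state it together with a converse.

**Theorem 2.3** *Consider the Gaussian model.*

*(a) If $q=o(n)$ and $\Delta^2q/n$ is bounded, then*

$$1-\rho\sim\frac{\varepsilon}{2\max(p_+,1-p_+)\,L^{3/2}}.$$

*In particular, if also $p_+=1/2$, $\Delta=0$ and $q\to\infty$, then $1-\rho\sim\sqrt{q/n}\,\big/\log^{3/2}(n/q)$.*

*(b) If $\Delta$ is bounded, then $\rho\to1$ in probability if and only if $q/n\to0$.*

**Proof** (a) Let $D=(f^M-g)^\circ$. By (5), (13) and Lemma 2.3,

$$\|D\|^2=\|(f^M-y)^\circ\|^2-\|r\|^2=\|z^M\|^2-O_P(n\varepsilon^2)\sim\|s\|^2.$$

Since $D\in V$, we have $(D,g^\circ)=(D,y^\circ)=(\omega,z^M)+\|r\|^2=O_P(n\varepsilon)$. Both $\|g^\circ\|^2$ and $\|(f^M)^\circ\|^2$ are asymptotic to $n\sigma^2$. Therefore

$$1-\rho^2=\frac{\|D\|^2-(D,g^\circ)^2/\|g^\circ\|^2}{\|(f^M)^\circ\|^2}\sim\frac{2\varepsilon\omega_*}{\sigma^2L^{3/2}}.$$

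Now use $\rho\ge0$, $\sigma^2=\omega_*(1+|\bar y|)$, and $1+|\bar y|\to2\max(p_+,1-p_+)$. The special case follows from (13).

(b) Sufficiency follows from (a). For necessity, pass to a subsequence on which $q/n$ is bounded away from zero. By (12), $\varepsilon/\sigma$ exceeds a positive constant with probability tending to one. By (14),

$$\hat g:=\frac{\sqrt n\,g^\circ}{\|g^\circ\|}=\sqrt{1-\frac{\varepsilon^2}{\sigma^2}}\ \frac{y^\circ}\sigma-\frac\varepsilon\sigma\sqrt n\,\phi.$$

Fix $\min(n_1,n_2)$ disjoint pairs $(i,j)$ with $y_i=1$ and $y_j=-1$. The first term of $\hat g$ has bounded entries. The Gaussian representation of $\phi$ and the law of large numbers give a constant $\kappa'>0$ such that, with probability tending to one, at least $\kappa'n$ of the pairs satisfy $\hat g_j-\hat g_i\ge1$.

If the data are not separable, then $\rho=0$. Otherwise the similarly normalized vector $\hat f^M$ has $\hat f^M_j-\hat f^M_i<0$ for every pair. Each of the $\kappa'n$ pairs then contributes at least $1/2$ to $\|\hat f^M-\hat g\|^2=2n(1-\rho)$. So $\rho$ stays away from one. □

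Closeness on the training set does not by itself give closeness at a new point, since $S$ is badly conditioned when $d$ is near $n$. In the Gaussian model we can prove this as well. Let $p_n$ be the probability, given the training set, that the two classifiers label a new point from the same model differently. We set $p_n=1$ if Hard M-SVM is undefined.

**Theorem 2.4** *In the Gaussian model with $q=o(n)$, we have $p_n\to0$ in probability, for every sequence of means and covariance matrices. If $\Delta^2q/n$ is bounded, then*

$$p_n=O_P\bigg(\Big(\frac{(1+\Delta^2)q}{n}\Big)^{1/4}\log^{-3/4}\frac nq\bigg).$$

**Proof** Let $\hat m=m/\|m\|$ and $a=Z\hat m$. Let $Z_\perp$ be the restriction of $Z$ to $m^\perp$, and let $W$ be its range, which has dimension $d-1$. By (11), $V=\operatorname{span}(e,\ y^\circ+\theta a,\ W)$. Hence $g$ and $f^M$ are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $y$, $c$, $m$, $W$ and $a-P_Wa$.

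Write $f\in V$ as $\alpha e+\beta y^\circ+v$ with $v\in H$, and suppose $\beta>0$. By (11), its decision function is $F(x)=\alpha+(x-c,w)$, where

$$w=\beta\theta\hat m+Z_\perp^+(v-\beta\theta a).$$

For the new point $(x_0,y_0)$, write $x_0-c=A\hat m+x_\perp$ with $x_\perp\perp m$. Put $\ell=(Z_\perp^+)^Tx_\perp\in W$ and $\gamma=-(\ell,a)/\|\ell\|$. Then

$$\frac{F(x_0)}\beta=\frac\alpha\beta+\theta A+\frac{(\ell,v)}\beta+\theta\|\ell\|\gamma.\tag{17}$$

Condition on $\mathcal F$ and the new point. The law of $Z_\perp$ is invariant under orthogonal maps of $W$, and $Z_\perp^TZ_\perp$ keeps its Wishart law. The vector $P_Wa$ is standard Gaussian in $W$ and independent of $Z_\perp$. It follows that $\ell/\|\ell\|$, $\|\ell\|$ and $\gamma$ are conditionally independent. The first is uniform on the unit sphere of $W$, the second satisfies $\|\ell\|^2=\|x_\perp\|^2/\chi^2_{q+1}$, and the third is standard normal.

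For LS-SVM,

$$\alpha=\bar y,\qquad\beta=1-\varepsilon^2/\sigma^2,\qquad(\ell,v)=(\ell,g)=(\ell,y)=0,$$

because $\ell\in V\cap H$. For Hard M-SVM,

$$\alpha=\bar y+(y,z^M)/n,\qquad\beta=1+(\omega,z^M)/(n\sigma^2)\ge1,\qquad v=v^M:=P_H(y\circ z^M).$$

By (13), $\alpha/\beta=\bar y+O_P(\varepsilon)$ in both cases. Let $B=O_P(\varepsilon)$ be the absolute difference of the two ratios.

*Case 1: $\Delta^2q/n$ is bounded.* By (17), the signs can differ only if $\gamma$ lies in an interval of length at most $(B+|(\ell,v^M)|)/(\theta\|\ell\|)$, whose endpoints do not depend on $\gamma$. Given $\mathcal F$ and $y_0$, the vector $x_\perp$ is a shifted standard Gaussian in dimension $d-1$. Thus $\mathbb E[\|x_\perp\|^{-2}\mid\mathcal F]\le1/(d-3)$, and

$$\mathbb E[p_n\mid\mathcal F]\le\frac B\theta\sqrt{\frac{q+1}{d-3}}+\frac{\|z^M\|}{\theta\sqrt{d-1}}.$$

By (13), the first term is $O_P(q/n)$, which is smaller than the claimed rate. By (13) and Lemma 2.3,

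$$\|z^M\|^2/n=O_P\big(\theta\sqrt{q/n}\,\log^{-3/2}(n/q)\big),$$

so the second term has the claimed order. The conditional Markov inequality gives the bound on $p_n$, and this bound tends to zero.

*Case 2: $\Delta^2q/n\to\infty$.* Now $\theta^2n/q\to0$ in probability. The vector $x_0-c$ differs from $(y_0-\bar y)m/\|y^\circ\|+\xi_0$ by a vector of norm $O_P(1)$. Hence

$$\theta A=y_0-\bar y+O_P(\theta),\qquad\|\ell\|=O_P(\sqrt{n/q}),\qquad\theta\|\ell\|\gamma=o_P(1).$$

By (13), we also have

$$(\ell,v^M)^2=O_P(\|z^M\|^2/q)=O_P(\theta\sqrt{n/q})=o_P(1).$$

So (17) equals $y_0+o_P(1)$ for both classifiers, and $\mathbb Ep_n\to0$.

Every subsequence has a further subsequence that falls under one of the two cases. This proves the first assertion. □

## 3 SVM versus LS-SVM for several classes

We now let the labels take values in $\{1,\dots,k\}$ and use the one-against-rest approach, as in [19]. Let $n_j$ be the size of class $j$. Let $\rho_j$, $w_j^C$, $w_j^{LS}$ and $r^j$ refer to the binary problem that separates class $j$ from the rest.

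Adding up $k$ copies of Theorem 2.1 would lose a factor $k$. All the binary problems share the same space $N$, and Lemma 2.2 lets us avoid this loss.

**Theorem 3.1** *For an i.i.d. sample from any distribution on $\mathbb R^d\times\{1,\dots,k\}$ and any $C\ge4$,*

$$\mathbb E\Big[\nu\sum_{j=1}^k\frac{n_j(n-n_j)}{n^2}(1-\rho_j)^2\Big]\le4\,\mathbb Eq,\qquad\sum_{j=1}^k\mathbb E\|w_j^C-Sw_j^{LS}\|_S^4\le\frac{4C^2\,\mathbb Eq}n.$$

**Proof** Let $\tau^j$ be the indicator vector of class $j$. The binary labels are $2\tau^j-e$, so $r^j=2P_N\tau^j$. Since $\sum_j(\tau_i^j)^2=1$ for each $i$, Lemma 2.2 gives

$$\sum_j\mathbb E\|r^j\|^2\le4\,\mathbb E\operatorname{tr}P_N=4\,\mathbb Eq.$$

The label variance of problem $j$ is $4n_j(n-n_j)/n^2$. Square parts (a) and (c) of Lemma 2.1 and sum over $j$. □

## 4 Examples and discussions

A discrete example shows the role of $\nu$ in (8). Let $x$ be uniform on $J$ affinely independent points, let the labels be independent fair signs, and let $n\to\infty$.

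- If $J=\lfloor n^{3/2}\rfloor$, then $\mathbb Eq=O(\sqrt n)$. With probability tending to one, some point appears with both labels, and $\rho=0$. So no bound in terms of $\mathbb Eq/n$ alone can force $\rho\to1$ for the hard margin. The soft margin bound (9) still applies.
- If $J/n^2\to\infty$, then $\mathbb Eq\sim n^2/(2J)$. With probability asymptotic to $\mathbb Eq/2$, the sample has exactly one repetition and its two labels differ. On this event $\nu=2$, $\rho=0$ and $\sigma\to1$. So the constant $4$ in (8) cannot be replaced by any constant below $1$.

Theorem 2.3 shows that the rate in (10) is optimal up to the factor $\log^{3/2}(n/q)$. This factor matters in Theorem 2.4: when $\Delta^2$ is of order $n/q$, it is the only part of the bound that tends to zero.

Gaussian comparison inequalities have been used before to compute the error of the Euclidean SVM when $n/d$ has a fixed limit; see, for example, [9]. Here the inequality serves only to construct a feasible point, and the result holds down to a single dependency.

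## 5 Conclusions

We have extended the equivalence theorem of Ye and Xiong to dependent data. Exact equivalence holds precisely when LS-SVM has zero residual. Otherwise the discrepancy obeys a distribution-free bound, for two classes or for many. With regular features the equivalence holds asymptotically for all $d\ge n-o(n)$, and Gaussian classes show that this range and the exponent of the rate are best possible.

The distribution-free bounds measure agreement in the sample Mahalanobis norm. We have proved agreement on test points only for Gaussian classes with a common covariance matrix. Whether it holds for all log-concave features with arbitrary labels is left open.
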